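\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tsw}{T_{\mathrm{switch}}}
\newcommand{\Test}{\textup{\textsc{Test}}}
\newcommand{\Merge}{\textup{\textsc{Merge}}}
\newcommand{\Halve}{\textup{\textsc{Halve}}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sign}{sign}

\title{Faster Path Algorithms for Clustered Lasso and OSCAR\\ with Equal or Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takahashi and Nomura reduced the subgradient equations of clustered Lasso and OSCAR to sorted inequalities and used them to compute exact solution paths. Their method needs equal penalty weights. With $n$ observations and $p$ features, it spends $\OO(np)$ operations per breakpoint and $\OO(n)$ per auxiliary switching event. We lower these costs to amortized $\OO(p^{1.53})$ and $\OO(p^{0.47})$, and we remove the restriction on the weights. The sorted inequalities extend to product weights. For arbitrary weights, we find the exact splitting time of a group with $m$ features and $\kappa-m$ penalized pairs in $m^{1+o(1)}\kappa$ operations. This improves the strongly polynomial bound from Newton's method by a factor of almost $\kappa$.
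\end{abstract}

\section{Introduction}
Clustered Lasso~\cite{she} and OSCAR~\cite{bondell} select regression features and group them at the same time. Given $y\in\RR^n$, $X\in\RR^{n\times p}$ and $\eta\ge0$, their weighted versions minimize $\frac12\|y-X\beta\|^2+\eta\,\Omega(\beta)$, where, respectively,
\begin{align}
\Omega(\beta)&=\sum_i w_{i0}|\beta_i|+\sum_{i<j}w_{ij}|\beta_i-\beta_j|, \label{cl}\\
\Omega(\beta)&=\sum_i w_{i0}|\beta_i|+\sum_{i<j}w_{ij}\max\{|\beta_i|,|\beta_j|\}. \label{oscar}
\end{align}
All weights are nonnegative and $w_{ij}=w_{ji}$. We speak of \emph{equal weights} if $w_{i0}=\lambda_1$ and $w_{ij}=\lambda_2>0$. We speak of \emph{product weights} if $w_{ij}=\lambda_2a_ia_j$ with $\lambda_2,a_i>0$ and the $w_{i0}$ are arbitrary.

The solution path $\beta(\eta)$ can be computed by the dual path algorithm for generalized Lasso~\cite{tt,arnold}, but its iterations include dual events at which $\beta$ does not bend. Faster methods exist for special designs~\cite{hoefling,chiquet}. For equal weights and a design of full column rank, Takahashi and Nomura~\cite{tn} characterized optimality within a group by sorted partial sums. They obtained the path in
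\begin{equation}\label{old}
\OO(np^2+Tnp+\Tsw n)
\end{equation}
operations, where $T$ counts fusions and splits of groups, and $\Tsw$ counts changes in the sorted order of the gradient. Nomura~\cite{nomura} extended their method to SLOPE with the same cost per event, and Dupuis and Tardivel~\cite{dt} gave another exact algorithm for SLOPE.

Appendices A and B of~\cite{tn} point out the obstacle for unequal weights. A maximum flow can verify optimality at one value of $\eta$, but it does not tell when optimality will fail. This is a parametric cut problem that lacks the monotonicity required in~\cite{ggt}. On a graph with $m$ vertices and $\kappa-m$ edges, Radzik's analysis of Newton's method~\cite{radzik} solves it with $\OO(\kappa)$ maximum flows, that is, in $\OO(m\kappa^2)$ operations using~\cite{orlin}. We know of no better published strongly polynomial bound. For the more general submodular line search, see~\cite{ggj} and the weakly polynomial method of~\cite{gz}.

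In this article, we solve that problem in $m^{1+o(1)}\kappa$ operations (Theorem~\ref{thm:exit}), which reduces $m^5$ to $m^{3+o(1)}$ for dense weights. We also extend the sorted conditions of~\cite{tn} to product weights (Theorems~\ref{thm:cl} and~\ref{thm:oscar}). Our main result, Theorem~\ref{thm:main}, gives the following costs for both penalties, after an initialization in $\OO(np^2)$ operations.
\begin{center}
\begin{tabular}{lll}
\toprule
Weights & Takahashi and Nomura~\cite{tn} & This article\\
\midrule
equal & $Tnp+\Tsw n$ & $Tp^{1.53}+\min\{\Tsw p^{0.47},\,Tp^2\}$\\
product & not covered & $Tp^2$\\
arbitrary, $\kappa-p$ penalized pairs & not covered & $Tp^{1+o(1)}\kappa$\\
\bottomrule
\end{tabular}
\end{center}

\section{Path algorithm for weighted clustered Lasso}
As in~\cite{tn}, we assume $\operatorname{rank}(X)=p\le n$ and count arithmetic operations and comparisons on real numbers. Put $Q=X^\top X$, $c=X^\top y$ and $z(\eta)=c-Q\beta(\eta)$. For $\eta>0$, optimality means that $\zeta=z/\eta$ belongs to $\partial\Omega(\beta)$.

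\subsection{Piecewise linearity}\label{sec:lin}
This subsection applies to both penalties. Each is a positive combination of terms $|\nu^\top\beta|$, where $\nu$ ranges over a set $\mathcal N$ of vectors of the form $e_i$ or $e_i\pm e_j$. Every subdifferential of $\Omega$ is a face of the polytope $\partial\Omega(0)$. For a face $F$, let $K_F$ be its normal cone and $L_F$ the span of $K_F$. Then $\dim L_F=p-\dim F$, and $\partial\Omega(\beta)=F$ exactly when $\beta$ lies in the relative interior $\ri K_F$. Let $H_F=U(U^\top QU)^{-1}U^\top$, where the columns of $U$ form a basis of $L_F$.

\begin{lemma}\label{lem:path}
For all $y$ outside a finite union of proper subspaces, there are $0=\eta_0<\dots<\eta_T<\eta_{T+1}=\infty$ and faces $F_0,\dots,F_T$ with the following properties. The face $F_0=\partial\Omega(Q^{-1}c)$ is a vertex. On $(\eta_k,\eta_{k+1})$ we have $\beta\in\ri K_{F_k}$, $\zeta\in\ri F_k$ and
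\begin{equation}\label{segment}
\beta(\eta)=H_{F_k}(c-\eta g)\qquad\text{for any } g\in F_k.
\end{equation}
One of $F_{k-1},F_k$ is a facet of the other. At $\eta_k$, the larger one is $\partial\Omega(\beta)$, and the smaller one has $\zeta$ in its relative interior.
\end{lemma}
We call such $y$ \emph{generic}. This excludes simultaneous events and holds almost surely if $y$ has a density. The event at $\eta_k$ is \emph{fusing} if the face grows and \emph{splitting} if it shrinks.

\subsection{Optimality condition}
Divide the indices into groups on which $\beta_i$ is constant. For a group $G$ and $i\in G$, let $\ell_i=w_{i0}$ if $\beta_i=0$ and $\ell_i=0$ otherwise, and put
\[
f_i=-\zeta_i+w_{i0}\sign(\beta_i)+\sum_{j\notin G}w_{ij}\sign(\beta_i-\beta_j).
\]
Then $\zeta\in\partial\Omega(\beta)$ if and only if the following system is solvable in every group:
\begin{equation}\label{sub}
f_i+\tau_{i0}+\sum_{j\in G\setminus\{i\}}\tau_{ij}=0,\qquad |\tau_{i0}|\le\ell_i,\qquad \tau_{ij}=-\tau_{ji}\in[-w_{ij},w_{ij}].
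\end{equation}
Write $m=|G|$, $f(S)=\sum_{i\in S}f_i$ and $\cut(S)=\sum_{i\in S,\,j\in G\setminus S}w_{ij}$. The next lemma is a form of Gale's theorem~\cite{gale}.

\begin{lemma}\label{lem:gale}
System \eqref{sub} is solvable if and only if both $h=f-\ell$ and $h=-f-\ell$ satisfy
\begin{equation}\label{cuts}
h(S)\le\cut(S)\qquad\text{for all } S\subseteq G.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:cl}
For product weights, let $S_k^\pm$ consist of the first $k$ indices in decreasing order of $(\pm f_i-\ell_i)/a_i$. System \eqref{sub} is solvable if and only if, for both signs,
\[
\pm f(S_k^\pm)\le\ell(S_k^\pm)+\lambda_2\,a(S_k^\pm)\,a(G\setminus S_k^\pm),\qquad k=1,\dots,m.
\]
\end{theorem}
The case $a_i=1$, $\ell_i=\lambda_1$ is Theorem~1 of~\cite{tn}. The proof is a standard ratio-sorting argument for concave costs, used for example in~\cite{shen}. It is given in Appendix~\ref{app:basic}, with the proofs of the two lemmas.

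\subsection{Events in path algorithm}\label{sec:events}
Suppose that a segment with face $F$ starts at $\eta$, and extend \eqref{segment} to all $\eta'>\eta$. The fusing time $\eta^{\mathrm{fuse}}$ is the first zero after $\eta$ of a function $\nu^\top\beta$, $\nu\in\mathcal N$, that does not vanish identically. The groups at any point of $(\eta,\eta^{\mathrm{fuse}})$ describe $F$ through Lemma~\ref{lem:gale}.

The splitting time $\eta^{\mathrm{split}}$ is the time at which $\zeta$ leaves $F$. It is infinite on the first segment, where $\zeta$ is constant. On later segments,
\[
\zeta(\eta')=\zeta(\eta)+t\,(\eta\dot z-z(\eta)),\qquad t=1/\eta-1/\eta',
\]
where a dot denotes the slope in $\eta$. We therefore need the largest $t$ for which a vector $h+td$ satisfies \eqref{cuts}. It is infinite if $d\le0$. The other case is handled by the following theorem.

\begin{theorem}\label{thm:exit}
Suppose that $h$ satisfies \eqref{cuts} and that $d\in\RR^m$ has a positive entry. Let $\kappa$ be $m$ plus the number of pairs in $G$ with positive weight. The value
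\[
t^*=\min_{S:\,d(S)>0}\frac{\cut(S)-h(S)}{d(S)}
\]
and a minimizing set can be computed deterministically
\textup{(a)} in $m^{1+o(1)}\kappa$ operations for arbitrary weights, and
\textup{(b)} in $\OO(m\log^4(2m))$ operations for product weights.
\end{theorem}
Neither bound depends on the magnitudes of the data. Part (a) is proved in Appendix~\ref{app:exit} and part (b) in Appendix~\ref{app:basic}. Taking the least $t^*$ over all groups and both signs, we obtain $\eta^{\mathrm{split}}=\eta/(1-\eta t^*)$ if $\eta t^*<1$, and $\eta^{\mathrm{split}}=\infty$ otherwise.

\section{Path algorithm for weighted OSCAR}
For \eqref{oscar}, the groups are the sets on which $|\beta_i|$ is constant. Put $w_i^G=\sum_{j\in G\setminus\{i\}}w_{ij}$.

\subsection{Optimality condition}
In a nonzero group let $s_i=\sign(\beta_i)$. Near $\beta$ we have $2\max\{|\beta_i|,|\beta_j|\}=s_i\beta_i+s_j\beta_j+|s_i\beta_i-s_j\beta_j|$. Hence the optimality condition is \eqref{sub} with $\ell=0$ and
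\[
f_i=2\Bigl(-s_i\zeta_i+w_{i0}+\sum_{j:\,|\beta_j|<|\beta_i|}w_{ij}\Bigr)+w_i^G.
\]
In the zero group, with $f_i=-\zeta_i$, the condition is the solvability of
\begin{equation}\label{sub0}
f_i+\xi_{i0}+\sum_{j\in G\setminus\{i\}}\xi_{ij}=0,\qquad|\xi_{i0}|\le w_{i0},\qquad|\xi_{ij}|+|\xi_{ji}|\le w_{ij}.
\end{equation}

\begin{theorem}\label{thm:oscar}
System \eqref{sub0} is solvable if and only if $h_i=2|f_i|-2w_{i0}-w_i^G$ satisfies \eqref{cuts}. For product weights, it suffices to check the $m$ initial segments in decreasing order of $h_i/a_i$.
\end{theorem}
Equal weights give Theorem~2 of~\cite{tn}. The proof is in Appendix~\ref{app:basic}.

\subsection{Events in path algorithm}\label{sec:events2}
Fusions, and splits of nonzero groups, are found as in Section~\ref{sec:events}. In the zero group, the feasible $t\ge0$ form an interval containing $0$, because $F$ is convex. Theorem~\ref{thm:exit} can test a single value of $t$: start from the zero vector in direction $h(t)$ and check whether the answer is at least $1$.

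By bisection, find the last feasible point among $0$ and the positive zeros of the nonconstant $f_i(t)$. Replace $|f_i|$ by $\sigma_if_i$, where $\sigma_i\in\{\pm1\}$ makes the two equal just after this point, and apply Theorem~\ref{thm:exit} from there. The new inequalities are valid on $F$. They agree with the original ones up to the next zero, which is infeasible if it exists. Thus $\OO(\log(2m))$ calls give the exact splitting time.

\section{Path algorithm and complexity}
Algorithm~\ref{alg} handles both penalties. It maintains
\[
M=\begin{bmatrix}H_F&H_FQ-I\\ QH_F&QH_FQ-Q\end{bmatrix}.
\]
At a fusion, $\nu\in\mathcal N$ denotes a vector that determines $\eta^{\mathrm{fuse}}$. At a split, we write the inequality of the minimizing set $S$ as $u^\top\zeta\le\mathrm{const}$, where $u$ has entries $\pm1$ on $S$ and $0$ elsewhere.

\begin{algorithm}[ht]
\caption{Path algorithm for weighted clustered Lasso and OSCAR}\label{alg}
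\begin{algorithmic}[1]
\State $\eta\gets0$, $\beta\gets Q^{-1}c$, $z\gets0$, $\dot z\gets\nabla\Omega(\beta)$, $\dot\beta\gets-Q^{-1}\dot z$. Form $M$ from $H_F=Q^{-1}$.
\Loop
\State Compute $\eta'=\min\{\eta^{\mathrm{fuse}},\eta^{\mathrm{split}}\}$, and stop if $\eta'=\infty$.
\State $(\beta;z)\gets(\beta;z)+(\eta'-\eta)(\dot\beta;\dot z)$ and $\eta\gets\eta'$. Output $(\eta,\beta)$.
\State At a fusion, $(v;v')\gets M(\nu;0)$ and $\alpha\gets-1/(v^\top v')$.
\State At a split, $(v;v')\gets-M(0;u)$ and $\alpha\gets1/(v^\top v')$.
\State $M\gets M+\alpha(v;v')(v;v')^\top$ and $(\dot\beta;\dot z)\gets(\dot\beta;\dot z)-\alpha(v^\top z/\eta)(v;v')$.
\EndLoop
\end{algorithmic}
\end{algorithm}

For equal weights, let $\Tsw$ be the total number of sign changes along the path of the functions $z_i-z_j$ (clustered Lasso), or of $z_i\pm z_j$ and $z_i$ (OSCAR), with $i<j$. These are the changes of order that~\cite{tn} processes one at a time.

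Call $\mu\in[1/2,1]$ \emph{admissible} if a $p\times\lceil p^\mu\rceil$ matrix and a $\lceil p^\mu\rceil\times p$ matrix can be multiplied in $\OO(p^{1+2\mu})$ operations. The rectangular multiplication exponent satisfies $\omega(1,0.527661,1)\le2.055322$~\cite{vxxz}. Splitting the inner dimension gives $\omega(1,0.53,1)<2.058$, so $\mu=0.53$ is admissible. (The bounds announced in~\cite{openai} would allow $\mu=0.51$.)

\begin{theorem}\label{thm:main}
Let $X$ have full column rank and let $y$ be generic. For either penalty, the entire path can be computed deterministically with the following numbers of operations.
\begin{itemize}
\item[\textup{(a)}] Equal weights: $\OO(np^2+Tp^{1+\mu}+\min\{\Tsw p^{1-\mu},Tp^2\})$ for any admissible $\mu$.
\item[\textup{(b)}] Product weights: $\OO(np^2+Tp^2)$.
\item[\textup{(c)}] Arbitrary weights with $\kappa-p$ positive pairwise weights: $\OO(np^2)+(T+1)p^{1+o(1)}\kappa$.
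\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:cost}. Since $n\ge p$, part (a) with $\mu=0.53$ improves both event terms of \eqref{old} by a factor of at least $p^{0.47}$.

\section{Conclusion}
Exact paths of clustered Lasso and OSCAR can be computed for all nonnegative weights at a cost of at most $p^{3+o(1)}$ per breakpoint, with no other events. The cost is $p^{2+o(1)}$ if $\OO(p)$ pairs are penalized. For equal weights it is $\OO(p^{1.53})$ amortized whenever $\Tsw=\OO(Tp^{1.06})$. These results are asymptotic, and we report no experiments. Theorem~\ref{thm:main}(a) uses fast matrix multiplication and (c) uses almost-linear maximum flow, whereas (b) needs only sorting and elementary linear algebra.

\appendix
\section{Proofs of the optimality conditions and Theorem \ref{thm:exit}(b)}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $F^+(\eta)=\partial\Omega(\beta(\eta))$, and let $F^-(\eta)\subseteq F^+(\eta)$ be the smallest face containing $\zeta(\eta)$. Then $c/\eta\in F^-+QK_{F^+}$. The affine hull of this set has dimension at most $p-\delta$, where $\delta=\dim F^+-\dim F^-$. For each pair of nested faces with $\delta\ge2$, exclude all $c$ in the linear span of this hull. For $\delta=1$, exclude the hull if it contains $0$; otherwise it contains $c/\eta$ for at most one $\eta$. Also exclude $QL_F$ whenever $\dim F\ge1$. As $X^\top$ is onto, this excludes finitely many proper subspaces of $y$.

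Now $F^+(0)$ is a vertex, and $\delta=0$ except at finitely many $\eta_k$, where $\delta=1$. The path is continuous by strong convexity, so for $\eta'$ near $\eta$,
\[
F^-(\eta)\subseteq F^-(\eta')\subseteq F^+(\eta')\subseteq F^+(\eta).
\]
The last inclusion also holds at $\eta=0$. Hence the face $F$ is constant between events, and \eqref{segment} follows from $\beta\in L_F$ and $z-\eta g\perp L_F$. The faces on the two sides of $\eta_k$ belong to $\{F^-(\eta_k),F^+(\eta_k)\}$. If both were $F$, then $\beta$ would be affine in $\eta$ and $\zeta$ affine in $1/\eta$ across $\eta_k$. Convexity of $\ri K_F$ and $\ri F$ would give $\delta=0$ there, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gale} and Theorems~\ref{thm:cl} and~\ref{thm:oscar}]
Let $\Omega_G$ be the penalty on $\RR^G$, with unary weights $\ell_i$ for \eqref{sub} and $w_{i0}$ for \eqref{sub0}. Solvability means $-f\in\partial\Omega_G(0)$, that is, $|f^\top x|\le\Omega_G(x)$ for all $x$. For clustered Lasso,
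\[
x=\int_0^\infty(\one_{\{x>r\}}-\one_{\{x<-r\}})\,dr,\qquad
\Omega_G(x)=\int_0^\infty\bigl(\Omega_G(\one_{\{x>r\}})+\Omega_G(\one_{\{x<-r\}})\bigr)\,dr.
\]
So it is enough to take $x=\one_S$, which gives Lemma~\ref{lem:gale}. For OSCAR, invariance under sign changes turns the condition into $\sum_i|f_i|x_i\le\Omega_G(x)$ for $x\ge0$. The same integral formulas hold for such $x$, and $2\Omega_G(\one_S)=\sum_{i\in S}(2w_{i0}+w_i^G)+\cut(S)$. This gives the first part of Theorem~\ref{thm:oscar}.

For product weights, $\cut(S)=\psi(a(S))$ with the concave function $\psi(r)=\lambda_2r(a(G)-r)$. Let $\emptyset=S_0,S_1,\dots,S_m$ be the initial segments in decreasing order of $h_i/a_i$, and suppose that they satisfy \eqref{cuts}. Given $S$, write $a(S)=(1-\theta)a(S_k)+\theta a(S_{k+1})$ with $\theta\in[0,1]$. The greedy solution of the fractional knapsack problem gives
\[
h(S)\le(1-\theta)h(S_k)+\theta h(S_{k+1})\le(1-\theta)\psi(a(S_k))+\theta\psi(a(S_{k+1}))\le\psi(a(S)).
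\]
This proves the remaining statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit}(b)]
We use Megiddo's parametric search~\cite{megiddo}. For $t\ge0$, one sort decides whether $t\le t^*$, by the preceding proof. Sort the functions $(h_i+td_i)/a_i$ by their values just after the unknown $t^*$, using Batcher's network of depth $\OO(\log^2m)$~\cite{batcher}. Each comparison depends only on whether a crossing point is at most $t^*$, so bisection resolves a whole layer with $\OO(\log m)$ decisions. For every $t$ slightly above $t^*$, some initial segment of the resulting order violates \eqref{cuts}. One segment does so for a sequence $t\downarrow t^*$, and it is a minimizer. A scan of the segments finds it.
\end{proof}

\section{Proof of Theorem \ref{thm:exit}(a)}\label{app:exit}
We collect implications ``if $i$ belongs to the optimal set, so does $j$'' from rounded flow problems on small networks. This use of large residual capacities and transitive closure is due to Orlin~\cite{orlin}; see also~\cite{dosv}. The new difficulty is that vertices with large $|d_i|$ can stay in the network for many rounds without yielding any implication. Section~\ref{sec:stage} overcomes it by looking ahead at a median value of $t$.

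\subsection{Relations and their maintenance}
Add a vertex $0$ with $h_0=-h(G)$ and $d_0=-d(G)$, and let $V=G\cup\{0\}$. The edge set $E$ consists of the pairs in $G$ with positive weight and of all pairs $\{0,i\}$, which get weight zero. Redefine $m=|V|\ge2$ and $\kappa=m+|E|$; both change by at most a constant factor. Put
\[
s_t(S)=\cut(S)-h(S)-td(S),\qquad P=9m^5,\qquad\Gamma=16P^2m^2.
\]
An \emph{arc} is an oriented edge. A \emph{relation} $R$ is the reflexive reachability relation of a set of arcs that includes every $(0,i)$. A set $S$ is \emph{closed} if $i\in S$ and $(i,j)\in R$ imply $j\in S$. A closed set is $V$ or a subset of $G$, so
\begin{equation}\label{feas}
s_{t^*}(S)\ge0\qquad\text{for every closed set of every relation.}
\end{equation}
Fix a minimizer $S^*$, so that $s_{t^*}(S^*)=0<d(S^*)$. Call $R$ \emph{valid} if $S^*$ is closed. We start with the valid relation generated by the arcs $(0,i)$.

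The \emph{classes} of $R$ are its strong components. An edge is \emph{open} if neither of its arcs is in $R$. For a class $C$ put
\[
b_C(t)=-h(C)-td(C)+\sum_{i\in C}\Bigl(\sum_{j:\,(j,i)\in R}w_{ij}-\sum_{j:\,(i,j)\in R}w_{ij}\Bigr),
\]
with $w_{ii}=0$. If $x=\one_S$ for a closed $S$, then $|x_i-x_j|=x_j-x_i$ for $(i,j)\in R$. Therefore
\begin{equation}\label{form}
s_t(S)=\sum_{C\subseteq S}b_C(t)+\sum_{\{i,j\}\text{ open}}w_{ij}|x_i-x_j|.
\end{equation}
We call the classes and the open edges \emph{items}, with \emph{values} $b_C(t)$ and $w_{ij}$. Define
\[
N_R(t)=\sum_C|b_C(t)|+2\sum_{\text{open}}w_{ij},\qquad D_R=\sum_C|d(C)|,\qquad\Delta_R=\min_tN_R(t)=N_R(t_R).
\]
For valid $R$ we have $D_R>0$, and $t_R$ is computed as a weighted median of the zeros of the $b_C$. Closed sets satisfy $|s_t(S)|\le N_R(t)$ and $|d(S)|\le D_R$. The triangle inequality gives
\begin{equation}\label{lip}
|N_R(t)-N_R(t')|\le D_R|t-t'|\le N_R(t)+N_R(t').
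\end{equation}
Neither $N_R(t)$ nor $D_R$ increases when $R$ grows. Indeed, merging classes adds their values, and an edge that stops being open changes two values by at most $w_{ij}$ each.

An item of $R$ is \emph{touched} in $R'\supseteq R$ if $R'\setminus R$ contains an arc of that edge, or an arc with an end in that class. One arc touches at most one edge and two classes. An untouched item is an item of $R'$ with the same value: if a class grows, both arcs of some edge leaving it lie in $R'$, and one of them is new.

Progress is measured by the increasing function
\[
\Psi(R)=\sum_{(i,j)\in R}\deg(j)+m\cdot\#\{\text{arcs in }R\}+\kappa\,(m-\#\{\text{classes}\})\le5m\kappa.
\]

\begin{lemma}\label{lem:update}
Adding an arc to $R$, or the reverse of a pair of $R$, generates a relation $R'$. The update costs $\OO(1+\Psi(R')-\Psi(R))$ operations. It can be interrupted and undone once $\Psi$ has grown by $B\ge m$, at cost $\OO(B)$. At any time, $N_R(t)$ and the $\sigma$ items above a given absolute value can be found in $\OO(m+\sigma)$ operations.
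\end{lemma}
\begin{proof}
We use Italiano's method~\cite{italiano}, storing the matrix of $R$ and a reachability tree from each vertex. To add an arc $(i,j)\notin R$, find all $v$ that reach $i$ but not $j$. For each of them, search from $j$ through the vertices that $v$ does not yet reach. This costs $\OO(m)$, plus $\OO(\deg(u))$ for each new pair $(v,u)$. To reverse a pair whose reverse is absent, read its path in $\OO(m)$ operations and add the reversed arcs, at least one of which is new. The growth of $\Psi$ pays for this work as it proceeds, and a log of changes allows undoing it.

In $\OO(1)$ operations per new pair we also maintain the inner sums in $b_C$ for each vertex, the least vertex in its class, the total open weight, and a linked list of the open edges sorted by weight. These give the last claim.
\end{proof}

\subsection{A rounded flow problem}
Let $g$ be one of $s_t$, $d$ and $-d$. We regard $\pm d$ as having the form \eqref{form}, with class values $\pm d(C)$ and edge values zero. Write $\|g\|_R$ for $N_R(t)$ or $D_R$, respectively. Given $\theta>0$, an item is \emph{heavy} if its absolute value is at least $\theta/m^2$.

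\begin{lemma}\label{lem:test}
Suppose that $\|g\|_R/\theta\le m^{\OO(1)}$ and that $\sigma$ items are heavy. There is a procedure $\Test(R,g,\theta)$ using $m^{o(1)}\min\{m(\sigma+1),\kappa\}$ operations that either \emph{fails}, returning a closed $S$ with $g(S)<-\theta$, or \emph{passes}. If it passes, then $g\ge-3\theta$ on closed sets, and it lists additions as in Lemma~\ref{lem:update} that generate a relation $R'$ such that
\begin{itemize}
\item[\textup{(i)}] every $R$-closed $S$ with $g(S)\le\theta$ is $R'$-closed;
\item[\textup{(ii)}] $\|g\|_{R'}\le P\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
Round all values toward zero to multiples of $\theta/m^2$, using bisection for the heavy ones. There are at most $m^2$ items, so the rounded function $\tilde g$ is within $\theta$ of $g$ on closed sets.

Build a network on the classes. Join the source to $C$ with capacity $\tilde b_C^-=\max\{-\tilde b_C,0\}$, and join $C$ to the sink with capacity $\max\{\tilde b_C,0\}$. Give each open edge its rounded weight in both directions, and give each arc in $R$ infinite capacity. Merge parallel arcs. The finite cuts correspond to closed sets $S$ and have capacity $\tilde g(S)+\sum_C\tilde b_C^-$. This network has size $\OO(\kappa)$.

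If $m(\sigma+1)<\kappa$, we instead keep only the heavy classes and the classes at the ends of heavy edges, with an infinite arc for every pair of them that lies in $R$. By transitivity, the finite cuts are exactly the restrictions of closed sets, with the same capacities. Building this network and extending a cut to a closed set cost $\OO(m(\sigma+1))$.

A maximum flow in a network with $k$ arcs and integer capacities at most $U$ can be computed deterministically in time $k^{1+o(1)}\log U$~\cite[Theorem~1.1]{flow}. Scale by $m^2/\theta$ and replace infinity by a number exceeding the total finite capacity. Then $U=m^{\OO(1)}$, which gives the stated cost.

Let $v\le0$ be the minimum of $\tilde g$ over closed sets. If $v<-2\theta$, fail and return a minimizer. Otherwise $g\ge-3\theta$, and we add every pair of classes whose residual capacity exceeds $4\theta$. Such a pair is in $R$, is the reverse of a pair in $R$, or is joined by an open edge. The cut of a closed $S$ has residual capacity $\tilde g(S)-v$. This is at most $4\theta$ when $g(S)\le\theta$, which proves (i).

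Since $\tilde g(\emptyset)=0$ and $g(V)=0$, the source arcs have total residual capacity at most $2\theta$ and the sink arcs at most $3\theta$. At most $m^2/4$ pairs of classes leave an $R'$-closed set, each with residual capacity at most $4\theta$. Hence every such set has $|g(S)|\le(m^2+6)\theta\le\rho$, where $\rho=3m^2\theta$.

Let $S_i$ be the set reachable from $i$ in $R'$. If $\{i,j\}$ is open in $R'$, then $i\in S_i\setminus S_j$ and $j\in S_j\setminus S_i$. Twice its value is therefore at most
\[
g(S_i)+g(S_j)-g(S_i\cup S_j)-g(S_i\cap S_j)\le4\rho.
\]
So the open edges have total value at most $m^2\rho$. If $C$ is the class of $i$, both $S_i$ and $S_i\setminus C$ are closed, and \eqref{form} gives $|b_C|\le(2+m^2)\rho$. Altogether $\|g\|_{R'}\le(m^3+2m^2+2m)\rho\le3m^3\rho=P\theta$.
\end{proof}

To \emph{adopt} a passing test is to replace $R$ by $R'$. We shall also use the following consequence of \eqref{feas}, which holds for any relation and any $t$:
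\begin{equation}\label{upper}
t^*-t\le N_R(t)/d(S)\qquad\text{if $S$ is closed and } d(S)>0.
\end{equation}

\subsection{Two operations on valid relations}
Let $R$ be valid, and write $D=D_R$ and $\Delta=\Delta_R$. The \emph{slope test} is $\Test(R,-d,D/(2P))$. If it passes, adopting it preserves validity because $-d(S^*)<0$. It also halves $D$, so some classes merge. If it fails, \eqref{upper} gives
\begin{equation}\label{upper2}
t^*\le t+2PN_R(t)/D\qquad\text{for all } t.
\end{equation}
The procedure \Merge{} adopts the slope test if it passes, and otherwise adopts $\Test(R,d,D/(2P))$.

\begin{lemma}\label{lem:merge}
Suppose that the slope test passes, or that $D|t^*-t|>2PN_R(t)$ for some $t$. Then \Merge{} is well defined, preserves validity and merges classes.
\end{lemma}
\begin{proof}
If the slope test fails, \eqref{upper2} forces $t-t^*>2PN_R(t)/D$. For closed $S$ we have $s_t(S)+(t-t^*)d(S)\ge0$, with equality at $S^*$. Thus $d(S)>-D/(2P)$ and $d(S^*)<D/(2P)$. So the second test passes, keeps $S^*$ closed and halves $D$.
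\end{proof}

For $\Delta>0$, the procedure \Halve{} also adopts the slope test if it passes. Otherwise it sets $\theta=\Delta/(2P)$ and considers the grid of spacing $\theta/D$ on
\[
I_R=[\,t_R-2P\Delta/D,\ t_R+2P\Delta/D\,].
\]
Call a grid point $t$ \emph{high} if it is the right end, or if $\Test(R,s_t,\theta)$ fails with $d(S)>0$. If the left end is high, call \Merge. Otherwise find by bisection a point $t$ that is not high but whose successor is, and adopt the test at $t$.

\begin{lemma}\label{lem:halve}
\Halve{} is well defined, uses $\OO(\log m)$ tests and preserves validity. It merges classes or reduces $\Delta$ by at least half.
\end{lemma}
\begin{proof}
Assume that the slope test fails. The grid has $8P^2+1$ points, and $N_R\le(1+2P)\Delta$ on it. The right end is at least $t^*$ by \eqref{upper2}, and every other high point exceeds $t^*$ by \eqref{feas}. If the left end is high, Lemma~\ref{lem:merge} applies at $t_R$.

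Otherwise $t^*\le t+\theta/D$. A failure at $t$ would return $S$ with $d(S)\le0$ and $s_{t^*}(S)\le s_t(S)+\theta<0$, contrary to \eqref{feas}. So the test passes. Validity follows from $s_t(S^*)=(t^*-t)d(S^*)\le\theta$, and $\Delta_{R'}\le P\theta=\Delta/2$.
\end{proof}

\subsection{Stages}\label{sec:stage}
A stage starts from a valid $R$ with $\Delta_R>0$. Put $D=D_R$, and call a class \emph{steep} if $|d(C)|\ge D/\Gamma$. Let $k\ge1$ be the number of steep classes, and let $t_0$ be a median of the zeros of their functions $b_C$. Put $B=\min\{mk,\kappa\}\ge m$. Call $R'\supseteq R$ \emph{advanced} if $\Psi(R')\ge\Psi(R)+B/4$.

If $R'$ is not advanced, it has the same classes as $R$ and fewer than $k/4$ new arcs, so fewer than $k/2$ classes are touched. For any $t$, at least $k/2$ steep classes have their zero at distance at least $|t-t_0|$ from $t$. One of them is untouched, so $N_{R'}(t)\ge D|t-t_0|/\Gamma$. With \eqref{lip} we obtain
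\begin{equation}\label{median}
N_{R'}(t_0)\le(1+\Gamma)\Delta_{R'}\qquad\text{if $R'$ is not advanced.}
\end{equation}
The stage has three steps.

\medskip\noindent\textbf{Step 1 (look ahead).} Set $R_0=R$. Given $R_j$, put $N_j=N_{R_j}(t_0)$ and $\theta_j=N_j/(2P)$, and consider $\Test(R_j,s_{t_0},\theta_j)$. Stop with $J=j$ in the first of these cases that applies:
\begin{itemize}
\item[(A)] $N_j=0$;
\item[(B)] more than $B/m$ items are heavy, in which case the test is not run;
\item[(C)] the test fails;
\item[(D)] its output is advanced, which is detected by an interrupted update.
\end{itemize}
Otherwise let $R_{j+1}$ be its output and continue. Note that $N_{j+1}\le N_j/2$. The relations $R_j$ need not be valid.

\medskip\noindent\textbf{Step 2 (return to a valid relation).} Call $j\le J$ \emph{good} if $j=0$ or if $\Test(R_j,-d,D/(6P))$ fails, and declare $J+1$ not good. By bisection, find a good $j$ such that $j+1$ is not good. Return to $R_i$, where $i\le j$ is the least index with $\theta_i\le6PN_j$.

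\medskip\noindent\textbf{Step 3 (catch up).} Starting from $R_i$, apply \Halve{} up to $q$ times, where $q=\OO(\log m)$ is the least integer with $2^q>48P^4(1+\Gamma)$. End the stage as soon as the current relation is advanced or has $\Delta=0$. If neither happens, apply \Merge.

\begin{lemma}\label{lem:stage}
A stage ends with a valid relation that is advanced or has $\Delta=0$.
\end{lemma}
\begin{proof}
We first show that $R_i$ is valid. This is clear if $j=0$. Otherwise some $R_j$-closed set has $d(S)>D/(6P)$, so $t^*-t_0\le6PN_j/D$ by \eqref{upper}. Since $0<d(S^*)\le D$,
\[
s_{t_0}(S^*)=(t^*-t_0)d(S^*)\le6PN_j<\theta_l\qquad\text{for all } l<i.
\]
By Lemma~\ref{lem:test}(i), $R_i$ is valid. Also $\Delta_{R_i}\le N_i\le12P^2N_j$.

Calls to \Halve{} preserve validity. It remains to treat the case where $q$ calls lead to a relation $R'$ that is not advanced and has $\Delta_{R'}>0$. Then $N_j>0$ and every call has halved $\Delta$. By \eqref{median},
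\begin{equation}\label{small}
N_{R'}(t_0)\le(1+\Gamma)\,2^{-q}\,12P^2N_j<\theta_j/(2P).
\end{equation}
Every $R'$-closed set is therefore $R_0$-closed and satisfies $s_{t_0}(S)\le\theta_j\le\dots\le\theta_0$. By Lemma~\ref{lem:test}(i) and induction, it is closed for $R_j$, and also for the output of the Step~1 test at $R_j$ if there is one. A pair $(u,v)$ belongs to a relation exactly when every closed set containing $u$ contains $v$. Hence $R'$ contains $R_j$ and that output.

If $j<J$, then $R'\supseteq R_{j+1}$ and $j+1$ is not good. So $d(S)\le D/(2P)$ on $R'$-closed sets, and the slope test at $R'$ passes.

Suppose that $j=J$. Case (A) is excluded by $N_j>0$, and case (D) would make $R'$ advanced. In case (B), each heavy item has absolute value at least $\theta_j/m^2>N_{R'}(t_0)$, so it is touched in $R'$. This takes more than $B/(3m)$ new arcs, which would again make $R'$ advanced. Thus case (C) holds, and some $R_j$-closed set has $s_{t_0}(S)<-\theta_j$. By \eqref{feas} and \eqref{small}, $D|t^*-t_0|>\theta_j>2PN_{R'}(t_0)$.

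In either case Lemma~\ref{lem:merge} applies to $R'$. Merging classes raises $\Psi$ by at least $\kappa\ge B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit}(a)]
Run stages until $\Delta_R=0$. Then $s_{t_R}$ vanishes on all closed sets, including $S^*$, so $t^*=t_R$. Now adopt the slope test repeatedly until it fails, which takes at most $m$ tests. The returned set has $d(S)>0$ and $s_{t^*}(S)=0$. It differs from $V$, so it is a minimizer.

We turn to the cost. By Lemma~\ref{lem:stage}, the sum of $B$ over all stages is $\OO(m\kappa)$. The initialization and all permanent updates cost $\OO(m\kappa)$, and the final tests cost $m^{1+o(1)}\kappa$.

\emph{Step 1.} Fewer than $B/(4m)$ arcs lie in $R_J\setminus R$, and each iteration adds one, so $J<B/(4m)$. An item that is heavy at $R_j$ has absolute value at least $N_j/(2Pm^2)$. If $j+q\le J$, this exceeds $N_{j+q}$, so the item is touched within $q$ iterations. Charge it to an arc that touches it. Each arc is charged at most $3q$ times, and each of the last $q$ tests has at most $B/m$ heavy items. The tests thus have $\OO(qB/m)$ heavy items in total, and the step costs $m^{o(1)}B$.

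\emph{Step 2 and all other tests of $\pm d$ within a stage.} Only steep classes can be heavy in these tests, so each costs $m^{o(1)}B$. There are $\OO(\log m)$ of them per stage. Any $R_j$ can be restored from the log in $\OO(B)$ operations.

\emph{Tests of $s_t$ in \Halve.} There are $\OO(\log^2m)$ per stage. Each costs $m^{o(1)}(B+\min\{m\sigma',\kappa\})$, where $\sigma'$ counts the items, other than steep classes, that are heavy at some grid point of that call. We bound the sum of $\min\{m\sigma',\kappa\}$ over all calls in the whole run.

Consider a call at a relation $R$, and put $\gamma=\Delta_R/(2Pm^2)$, the threshold for heavy items. A class that is not steep varies on $I_R$ by less than $4P\Delta_R/\Gamma=\gamma/2$. So each of the $\sigma'$ items has absolute value at least $\gamma/2$ throughout $I_R$. Suppose that the call made $q$ calls later exists and that its relation $R'$ has the same classes as $R$. Then $\Delta_{R'}\le2^{-q}\Delta_R<\gamma/2$. Moreover, \eqref{lip} for $R'$ gives $D_R|t_{R'}-t_R|\le2\Delta_R$, so $t_{R'}\in I_R$. Hence all $\sigma'$ items are touched in $R'$. Charging them to arcs as before shows that these calls have $\sum\sigma'=\OO(q\kappa)$. Classes merge fewer than $m$ times, so there are only $\OO(qm)$ other calls, each contributing at most $\kappa$. The sum is $\OO(qm\kappa)$, and the total cost is $m^{1+o(1)}\kappa$.

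Outside the flow subroutine, every number is a rational expression of bounded size in signed sums of input entries and integers of size $m^{\OO(1)}$. The algorithm is therefore strongly polynomial on rational input.
\end{proof}

\section{Complexity of the path algorithms}\label{app:cost}
This appendix proves Theorem~\ref{thm:main}.

\subsection{Correctness, product weights and arbitrary weights}
By Lemma~\ref{lem:path}, a segment with face $F$ ends when $\beta$ reaches the relative boundary of $K_F$ or $\zeta$ reaches that of $F$, and only one of these happens. A line through the relative interior of a convex set leaves the set where it meets the relative boundary. So the event time is $\min\{\eta^{\mathrm{fuse}},\eta^{\mathrm{split}}\}$. Let $F'$ be the next face.

At a fusion, $L_{F'}=L_F\cap\nu^\perp$. The vector $v=H_F\nu$ satisfies $v^\top Qx=\nu^\top x$ for $x\in L_F$, so it spans the $Q$-orthogonal complement of $L_{F'}$ in $L_F$.

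At a split, $u$ exposes a proper face of $F$ that contains $\zeta\in\ri F'$. This face is the facet $F'$. Thus $L_{F'}=L_F+\RR u$, and $v=u-H_FQu$ spans the $Q$-orthogonal complement of $L_F$ in $L_{F'}$.

The matrix $H_F$ is the sum of $xx^\top$ over any $Q$-orthonormal basis of $L_F$. Hence $H_{F'}=H_F\pm vv^\top/(v^\top Qv)$, with the plus sign at a split. Lines 5 and 6 of Algorithm~\ref{alg} compute exactly $(v;Qv)$, so the update of $M$ is correct. The update of the slopes follows from \eqref{segment} with $g=z/\eta\in F\cap F'$.

The initialization costs $\OO(np^2)$, and the linear algebra costs $\OO(p^2)$ per event. For arbitrary weights, $\eta^{\mathrm{fuse}}$, the groups and the vectors $f$ take $\OO(\kappa+p\log p)$ operations. Summing Theorem~\ref{thm:exit}(a) over the groups proves (c).

For product weights, sort the functions $\beta_i$ (for OSCAR, $|\beta_i|$) by their values just after the current time. All pairs are penalized, so this order persists until $\eta^{\mathrm{fuse}}$. It suffices to examine the $e_i\in\mathcal N$ and the $\nu$ that involve two neighbours. Prefix sums of the $a_i$ give all the $f_i$. By Theorem~\ref{thm:exit}(b) and Section~\ref{sec:events2}, the next event is found in $\OO(p\log^5p)$ operations. This proves (b).

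\subsection{Equal weights}
Only the products with $M$ and its updates remain to be accelerated. We delay the rank-one updates, as in dynamic matrix inversion~\cite{sankowski,brand}. That alone is not enough, because a splitting vector $u$ can be dense. Consider the list of the vectors $x=e_i$ (for OSCAR, $x=\pm e_i$), sorted by $x^\top z$.

\begin{lemma}\label{lem:interval}
At a split, $u$ or $-u$ is the sum of a set $U$ of entries that fills at most two intervals of the list.
\end{lemma}
\begin{proof}
For small $\varepsilon>0$, the point $\beta'=\beta+\varepsilon u$ has $\partial\Omega(\beta')=F'\ni\zeta$, and the support of $u$ is a group of $\beta'$. So $u$ or $-u$ is the sum of $U=\{x:x^\top\beta'=r\}$ for some $r$, with $r>0$ for OSCAR.

Let $\nu=x-x'$ be a difference of two entries with $\nu^\top\beta'>0$. The reflection $\rho$ in $\nu^\perp$ preserves $\Omega$, so $\zeta^\top\beta'=\Omega(\rho\beta')\ge\zeta^\top\rho\beta'$. This says that $\nu^\top\zeta\ge0$. Equality makes $\Omega$ affine between $\beta'$ and $\rho\beta'$. That is impossible when $x'\ne-x$, because $|\nu^\top\beta|$ is then a term of $\Omega$.

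Thus every entry outside $U$ lies strictly above or strictly below all of $U$, except possibly an entry $-x$ with $x\in U$ and $x^\top\zeta=0$. There is at most one such entry, because the same argument gives $(x+x')^\top\zeta>0$ for distinct $x,x'\in U$ in OSCAR.
\end{proof}

Let $b=\lceil p^\mu\rceil$. Store $M$ as an explicit matrix $M_0$ plus at most $b$ rank-one terms. Multiplying these terms by a vector costs $\OO(pb)$. After every $b$ events, add them to $M_0$ by one rectangular product, in $\OO(p^{1+2\mu})$ operations. At a fusion, $M_0(\nu;0)$ costs $\OO(p)$.

For splits, give each entry of the list a \emph{recorded position}, initially its position in an arbitrary order. At each split, sort the list stably, and reset the recorded position of every entry that is now more than $b$ places from it. Divide the recorded positions into $\OO(p/b)$ consecutive buckets of width $b$. For each bucket store the sum of $M_0(0;x)$ over its entries. A reset costs $\OO(p)$. When $M_0$ changes, rebuilding all sums costs $\OO(p^2)\le\OO(p^{1+2\mu})$.

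The entries of a bucket lie within $3b$ consecutive true positions. By Lemma~\ref{lem:interval}, $U$ is a union of whole buckets and $\OO(b)$ further entries, which a scan identifies. Hence $M_0(0;u)$ costs $\OO(p(p/b+b))=\OO(pb)$. Apart from resets, the amortized cost per event is $\OO(p^{1+\mu})$.

Finally we count resets. Between two reversals of the same pair of entries by the stable sorts, the difference of their keys changes sign. Each function counted in $\Tsw$ corresponds to at most two pairs, so there are at most $2\Tsw+2p^2$ reversals. The total displacement of the entries is at most twice this number, and each reset needs a displacement above $b$. There are also at most $2p$ resets per event. All resets therefore cost
\[
\OO\bigl(p\min\{(\Tsw+p^2)/b,\ Tp\}\bigr)=\OO\bigl(p^3+\min\{\Tsw p^{1-\mu},Tp^2\}\bigr).
\]
Since $p^3\le np^2$, this proves (a). \qed

\end{document}
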